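# Making Classifiers $\mathcal I$-Trustworthy. Minimax rates of local calibration beyond the root-$n$ barrier

Claude

*Autonomous unpublished manuscript*

## Abstract

Classifier scores are often used in place of labels to draw conclusions about a population. Vashistha and Farahi (2025) call a classifier $\mathcal I$-trustworthy for this purpose if it is locally calibrated, and they find that standard recalibration methods fail their test of this property. We determine how close to local calibration a post-processor with $n$ labels can come while preserving the Brier score. Error is measured as statistical bias is, on average over the training sample, and nothing is assumed about the data distribution. Up to logarithmic factors, the optimal Kernel Local Calibration Error (KLCE) is the regularized information gain of the kernel divided by $n$. For Gaussian kernels this is $\widetilde\Theta(1/n)$, against $n^{-1/2}$ in earlier guarantees, and an efficient algorithm attains it. We also find the optimal rate for every bounded class of inference tasks and every smoothness $s\ge1/2$ of the tests in the score. Below $s=1/2$, rates faster than root-$n$ are impossible.

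## 1 Introduction

An analyst without labels can weight each record by a classifier's score and report, say, the mean age of homeowners. Vashistha and Farahi (2025) showed that an accurate, well-calibrated classifier can bias such estimates. They proposed local calibration, meaning calibration conditional on the covariates of interest, as the standard of trust. They built a kernel test for it, found that existing methods often fail that test, and called for post-processing methods that succeed. We ask what the best such method can achieve.

**Contributions.** We give (1) a post-processor whose error is mean-zero sampling noise plus a remainder that is controlled uniformly over all tests, (2) a necessary and sufficient condition for each polynomial rate between $n^{-1/2}$ and $n^{-1}$, (3) the minimax KLCE for every product kernel whose score factor is smooth and stationary, with an efficient algorithm for Gaussian kernels, and (4) a formula for the minimax local calibration error of every task class.

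**Limitations of Existing Guarantees.** Guarantees for point predictors usually condition on the training sample. They cannot then improve on $n^{-1/2}$, since even without covariates one must estimate the bias of a coin. But $n^{-1/2}$ is also the size of ordinary sampling noise. Such a bound cannot separate noise, which disappears when studies are pooled, from systematic error, which does not. The motivating experiments of Vashistha and Farahi make this distinction by repeating training 200 times and checking where the estimates are centered. We adopt the same criterion.

Ordinary debiasing does not settle the problem. Corrected scores must stay in $[0,1]$, even when the true probabilities are 0 or 1. Also, the tests depend on the score, so a correction changes the equations it was meant to solve.

**Literature Review.** Local calibration is closely related to multicalibration (Hébert-Johnson et al., 2018) and its weighted and swap variants (Gopalan et al., 2022, 2023). Conditionally on the sample, multicalibration in expected calibration error takes $\widetilde\Theta(\varepsilon^{-3})$ labels (Collina et al., 2026; Noarov and Roth, 2026), and calibrated multiaccuracy takes $\widetilde\Theta(\varepsilon^{-5/2})$ (Lu et al., 2026), for polynomially many groups. Hu et al. (2026) obtain calibration error $\varepsilon$ with excess Brier score $\varepsilon^2$ in an optimal $\Theta(\varepsilon^{-3})$ online rounds. For kernel tests, defensive forecasting gives the rate $n^{-1/2}$ (Vovk, 2007; Farina and Perdomo, 2026).

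Validity on average over the sample is the usual criterion for Venn and conformal prediction (Vovk and Petej, 2014; Gibbs et al., 2025). The closest work is Venn multicalibration (van der Laan and Alaa, 2025). For a finite-dimensional class of covariate tests, it outputs a set that contains a perfectly multicalibrated prediction, but which member that is depends on the unseen label. We output a single probability and allow infinite-dimensional, score-dependent tests.

## 2 Problem Setup

**Notation.** Let $Y\in\{0,1\}$ be the label, $X\in\mathcal X$ the covariates relevant to inference, and $B\in[0,1]$ the score of a fixed classifier, which may use other features. Put $W=(X,B)$, and let $P$ be any law of $(W,Y)$. A *procedure* $A$ receives $n\ge4$ independent draws from $P$ and a fresh $W$. It may randomize, and it outputs a score $F\in[0,1]$. Expectations include the training sample.

We write $\overline{\mathcal F}$ for the symmetric convex hull of a class $\mathcal F$. The notation $\widetilde O,\widetilde\Theta$ hides logarithmic factors, and $C,c$ are positive constants. Classes are assumed pointwise separable, so that the selections below can be made measurably.

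### 2.1 Inference Task

Let $\mathcal I$ be a class of functions $g:\mathcal X\to[-1,1]$ containing the constant 1. The target is $\mathbb E[g(X)\mid Y=1]$, and weighting by scores gives $\theta=\mathbb E[Fg(X)]/\mathbb E[F]$. The two differ by
$$\frac{\mathbb E[(Y-F)(g(X)-\theta)]}{\Pr(Y=1)}.$$
If records are also selected with a score-dependent weight $h(F)$, the numerator gains that factor. This motivates the following measure.

**Definition 2.1 (Local Calibration Error).** For a class $\Psi$ of tests $\psi:\mathcal X\times[0,1]\to[-1,1]$,
$$\mathrm{LCE}_\Psi(A,P)=\sup_{\psi\in\Psi}\big|\mathbb E[(Y-F)\psi(X,F)]\big|.$$
We call $\Psi$ *admissible* if its members are 1-Lipschitz in the score. We call it *shift-invariant* if it is the restriction of a class on $\mathcal X\times\mathbb R$ that is closed under translation of the score.

When $\Psi$ is the unit ball of the reproducing kernel Hilbert space (RKHS) of a product kernel, $\mathrm{LCE}_\Psi$ is the KLCE of the law of $(X,F,Y)$.

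**Definition 2.2 (Shattering Profile).** For a function class $\mathcal F$, let $\tau_k(\mathcal F)$ be the supremum of the $\tau\ge0$ for which the restriction of $\overline{\mathcal F}$ to some $k$ points contains $[-\tau,\tau]^k$.

This sequence is nonincreasing. It inverts the fat-shattering dimension of $\overline{\mathcal F}$.

**Example 1.** Many hospitals serving the same population each recalibrate a model on $n$ local labels and release scores for other patients. As more hospitals are pooled, the error on a test $\psi$ converges to the expectation in Definition 2.1.

**Example 2.** A predictor answers each query from $n$ freshly drawn labelled examples. This is a fixed randomized classifier, and Definition 2.1 is its ordinary local calibration error.

### 2.2 $\mathcal I$-Trustworthy Procedures

**Reliance.** Post-processing should not discard what the classifier knows. We control the excess Brier score $\mathrm{Reg}(A,P)=\mathbb E(Y-F)^2-\mathbb E(Y-B)^2$.

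**Competency (Theorems 3.2, 3.3 and 3.5).** The best level of trustworthiness achievable with $n$ labels is
$$\mathrm{OPT}_n(\Psi)=\inf_A\sup_P\max\{\mathrm{LCE}_\Psi(A,P),\ \mathrm{Reg}(A,P)\}.$$

**Confidence (Theorem 3.1).** The error of a single run should come with a finite-sample interval.

## 3 A Local Calibration Post-Processor and its Properties

### 3.1 The Post-Processor

Let $\Psi$ be admissible and $m=\lfloor n/2\rfloor$. The input is $m$ labelled records $(W_i,Y_i)$ and $m$ records $W_i'$ whose labels $Y_i'$ are hidden. Let $T$ be the set of their feature values. Let $\mathcal C$ be the closed symmetric convex hull, on $T\times[0,1]$, of $\Psi$ and the extra test $\psi_0((x,b),\alpha)=b-\alpha$. It is compact in the supremum norm.

1. **Pilot.** Process the pairs $(W_i,W_i')$ in order with the forecaster of Section A.1. It issues forecasts $p_i,p_i'$ and then sees $Y_i$.
2. **Correction.** With $v_i'=p_i'(1-p_i')$, compute
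$$\psi^\star\in\arg\max_{\psi\in\mathcal C}\ \sum_i(Y_i-p_i)\psi(W_i,p_i)-\frac12\sum_iv_i'\,\psi(W_i',p_i')^2,$$
and output $F_i=p_i'+v_i'\,\psi^\star(W_i',p_i')$.

The factor $v_i'$ keeps $F_i$ in $[0,1]$. To score a single query, use $m$ training records as the labelled ones and $m-1$ others without their labels. Insert the query among the latter at a uniformly random position.

Let $H(t)$ be $\log n$ plus the largest log-covering number of $\overline\Psi$ at radius $t$, in the supremum norm on $T\times[0,1]$, over all $|T|\le n$. Define
$$\omega(t,K)=\min\Big\{\frac Kn,\ t\sqrt{\frac Kn},\ t\Big\},\qquad \Omega_n(\Psi)=\sup_{0<t\le1}\omega(t,H(t))\ \ge\ \frac1n.$$

**Theorem 3.1 (Confidence Guarantee)** (cf. Section A.2.3). *Let $\Psi$ be admissible. For every $P$, with probability at least $1-1/n$, simultaneously for all $\psi\in\Psi$,*
$$\Big|\frac1m\sum_i(Y_i'-F_i)\psi(X_i',F_i)-\Xi(\psi)\Big|\le C\,\Omega_n(\Psi)\log^2n,$$
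*where $\Xi(\psi)$ is an average of $m$ martingale differences bounded by 2. The single-query procedure has $\mathrm{LCE}_\Psi$ and $\mathrm{Reg}$ at most $C\,\Omega_n(\Psi)\log^2n$.*

By Azuma's inequality, each fixed $\psi$ has $|\Xi(\psi)|\le\sqrt{8\log(2/\delta)/m}$ with probability at least $1-\delta$. This gives the required interval.

### 3.2 When Fast Rates Are Possible

**Theorem 3.2 (General Tests)** (cf. Section A.2.5). *Let $\Psi$ be admissible and shift-invariant, and put $\tau_k=\tau_k(\Psi)$. Then*
$$c\max_{k\le n}\min\Big\{\frac kn,\tau_k^2\Big\}\le\mathrm{OPT}_n(\Psi)\le C\log^4n\,\Big(\frac1n+\max_{k\le n}\min\Big\{\frac kn,\tau_k\sqrt{\frac kn}\Big\}\Big).$$
*In particular, for $0<p\le2$,*
$$\mathrm{OPT}_n(\Psi)=\widetilde O\big(n^{-2/(2+p)}\big)\quad\Longleftrightarrow\quad\tau_k=\widetilde O\big(k^{-1/p}\big).$$

The rate $n^{-2/(2+p)}$ is that of squared-loss regression over a class with entropy $t^{-p}$ (Rakhlin et al., 2017). Here the class is the convex hull of the *tests*, and the true regression function is unrestricted.

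### 3.3 The Optimal KLCE

Let $\mathsf l$ be any kernel on $\mathcal X$ with $\sup_x\mathsf l(x,x)=1$. Let $\mathsf k$ be a positive definite function on $\mathbb R$ with $\mathsf k(0)=1$ and $2-2\mathsf k(t)\le\Lambda^2t^2$. Let $\Psi$ be the RKHS unit ball of $\mathsf l(x,x')\mathsf k(\alpha-\alpha')$. The information gain (Srinivas et al., 2010) and its regularized form are
$$\gamma_n(\lambda)=\sup_{\mathbf K}\log\det(\mathbf I+\mathbf K/\lambda),\qquad\Gamma_n=\inf_{\lambda>0}\{\lambda+\gamma_n(\lambda)\},$$
where $\mathbf K$ ranges over Gram matrices of $n$ points, with repetitions allowed.

**Theorem 3.3 (Minimax KLCE)** (cf. Section A.2.6). *With constants depending only on $\Lambda$,*
$$\frac{c\,\Gamma_n}{n\log n}\le\mathrm{OPT}_n(\Psi)\le\frac{C\,\Gamma_n\log^4n}{n}.$$

**Proposition 3.4 (Gaussian Kernels)** (cf. Section A.2.7). *Let $\mathcal X=[0,1]^d$ and let both kernels be Gaussian, with $d$ and the bandwidths fixed. Then $\mathrm{OPT}_n(\Psi)=\widetilde\Theta(1/n)$. The rate is attained using $\widetilde O(n)$ arithmetic operations, $n$ root extractions for univariate polynomials of polylogarithmic degree, and one convex quadratic program of polylogarithmic size.*

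### 3.4 Every Task Class and Every Smoothness

For $s\ge0$, put $\nu=\max\{\lceil s\rceil-1,0\}$ and $\bar s=\min\{s,1\}$. Let $\Psi_s(\mathcal I)$ consist of the tests that satisfy, for all $\alpha\ne\alpha'$,
$$\partial_\alpha^j\psi(\cdot,\alpha)\in\overline{\mathcal I}\ \ (0\le j\le\nu),\qquad\partial^\nu_\alpha\psi(\cdot,\alpha)-\partial^\nu_\alpha\psi(\cdot,\alpha')\in|\alpha-\alpha'|^{s-\nu}\,\overline{\mathcal I}.$$
Such a test is a task that varies $s$-smoothly with the score. The class contains every product $h(\alpha)g(x)$ with $g\in\mathcal I$ and $h$ in the unit Hölder ball of order $s$. Define
$$\mathrm{OPT}_n^s(\mathcal I)=\inf_A\sup_P\max\big\{\mathrm{LCE}_{\Psi_s(\mathcal I)},\ \mathrm{Reg}_+^{(1+\bar s)/2}\big\}.$$
For $s\ge1$ this is the earlier objective. For $s=0$ it asks for swap multicalibration error $\varepsilon$ and excess Brier score $\varepsilon^2$, the scaling of Hu et al. (2026).

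**Theorem 3.5 (Competency Theorem)** (cf. Section A.2.8). *Let $\tau_k=\tau_k(\mathcal I)$. Put $a(s)=(1+s)/3$ for $s\le1$ and $a(s)=2s/(2s+1)$ for $s\ge1$.*

*(i) For $s\ge1/2$ and every task class, with hidden constants depending only on $s$,*
$$\mathrm{OPT}^s_n(\mathcal I)=\widetilde\Theta\left(\max_{k\le n}\min\left\{\Big(\frac{k\,\tau_k^{1/s}}n\Big)^{a(s)},\ \tau_k\sqrt{\frac kn}\right\}\right).$$

*(ii) For $0\le s<1/2$, every task class has $\mathrm{OPT}_n^s(\mathcal I)\ge c\,n^{-(1+s)/3}$. This is attained up to logarithmic factors whenever $\tau_k=\widetilde O(k^{-1/2})$.*

## 4 Applications

**Corollary 4.1** (cf. Section A.2.8). *Suppose $\tau_k(\mathcal I)=\widetilde\Theta(k^{-\beta})$ with $\beta\ge1/2$. For $s>0$ and $b=\min\{\beta,s\}$,*
$$\mathrm{OPT}_n^s(\mathcal I)=\widetilde\Theta\big(n^{-b(1+\bar s)/(2b+\bar s)}\big).$$
*The same rate holds if only the product tests $h(\alpha)g(x)$ are used.*

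Alon et al. (2021) prove that $\tau_k=\Theta_d(k^{-(d+1)/(2d)})$ for $\pm1$-valued halfspaces in $\mathbb R^d$. They prove the same upper bound for every symmetric $\pm1$-valued class of VC dimension $d$. A Hölder ball of order $q$ on $[0,1]^d$ has $\tau_k\asymp k^{-q/d}$, by disjoint bumps in one direction and the standard entropy bound in the other. The optimal error is therefore $\widetilde\Theta(n^{-e})$, with $e$ as follows.

| Tasks | $s\le1/2$ | $s\ge1$ |
|---|---|---|
| A fixed finite class | $\frac{1+s}3$ | $\frac{2s}{2s+1}$ |
| Thresholds on one covariate | $\frac{1+s}3$ | $\frac23$ |
| Halfspaces in $\mathbb R^d$ | $\frac{1+s}3$ | $\frac{d+1}{2d+1}$ |
| Hölder of order $q\ge d/2$ | $\frac{1+s}3$ | $\min\{\frac{2s}{2s+1},\frac{2q}{2q+d}\}$ |

Thus, for every VC class of subpopulations and Lipschitz score weights, the systematic error can be made polynomially smaller than $n^{-1/2}$.

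## 5 Discussion

**Distinction with related work.** The correction step is in the spirit of targeted learning (van der Laan and Rubin, 2006) and of estimators that can be plugged into many functionals (Bickel and Ritov, 2003; Cho et al., 2023). Those results are asymptotic and need regularity of the distribution or of an initial estimate. Our pilot need not be consistent.

Several tools are borrowed. The pilot is defensive forecasting (Vovk et al., 2005), and its analysis uses offset processes (Liang et al., 2015). Lu et al. (2026) also train against tests that anticipate a later transformation of the score, and they use the mean-preserving rounding that we need for $s<1$. The new step is a pilot that controls hidden residuals relative to *its own* variances $p(1-p)$. Those variances are also the room available for a correction inside $[0,1]$.

**Limitations.** The fast rates concern the procedure, and a single trained model still carries $n^{-1/2}$ sampling noise. The post-processor must observe $X$. Outside Proposition 3.4, the pilot enumerates nets and is not efficient. Our bounds may differ by more than logarithms in two slow regimes: general tests with rates slower than $n^{-1/2}$ in Theorem 3.2, and $s<1/2$ when $\tau_k$ decays more slowly than $k^{-1/2}$. We report no experiments.

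## 6 Conclusion

Any classifier can be post-processed so that its systematic local calibration error is far below its sampling noise, provided the tests are smooth enough and not too rich. The optimal rate is set by the information gain for kernel tests and by the shattering profile for general tasks. In the Gaussian setting where $\mathcal I$-trustworthiness was first tested, $\widetilde\Theta(1/\varepsilon)$ labels are necessary and sufficient for error $\varepsilon$.

## A Supplementary Material

### A.1 Pilot Algorithm

A *bet* is a function $f:T\times[0,1]\to[-\frac12,\frac12]$ that is continuous in the score $\alpha$. Its *companion* is $\tilde f=(1-2\alpha)f^2$. The algorithm uses a finite list of bets with prices $\ell_f$ such that $\sum_fe^{-\ell_f}\le1/(3n)$. The list depends only on $T$ and is constructed in Lemma A.2.

For $i=1,\dots,m$:

1. Form the function
$$G_i(w,\alpha)=\sum_fe^{-\ell_f}\sum_{h\in\{f,\tilde f\}}h(w,\alpha)\prod_{j<i}\big(1+h(W_j,p_j)(Y_j-p_j)\big).$$
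2. At $w$, forecast the smallest zero of $G_i(w,\cdot)$. If there is none, forecast 1 when this function is positive and 0 when it is negative.
3. Let $p_i,p_i'$ be the forecasts at $W_i,W_i'$, and observe $Y_i$.

### A.2 Proofs of the Results

#### A.2.1 Notations

Put $\xi_i=Y_i-p_i$, $v_i=p_i(1-p_i)$ and $u_i=u(W_i,p_i)$. Define
$$S(u)=\sum_i\xi_iu_i,\qquad V(u)=\sum_iv_iu_i^2,\qquad Q(u)=\sum_i|\xi_i|u_i^2.$$
Primes denote the same quantities on the records with hidden labels. The function $\omega$ is nondecreasing in both arguments and subadditive in $K$. It also satisfies $\omega(at,bK)\le ab\,\omega(t,K)$ for $a,b\ge1$.

The law of the data is unchanged if the two records of each pair are swapped according to independent fair coins. We condition on the unordered pairs, so that only the coins are random and $T$ is fixed. The forecasting rule of round $i$ is then determined by the earlier coins.

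#### A.2.2 Guarantees of the Pilot

Consider the capital $\sum_fe^{-\ell_f}\sum_{h\in\{f,\tilde f\}}\prod_{j\le i}(1+h_j\xi_j)$. It starts below 1, and its increment $\xi_iG_i(W_i,p_i)$ is never positive. So each product is at most $e^{\ell_f}$. Since $\log(1+x)\ge x-x^2$ for $|x|\le1/2$,
$$S(h)\le\sum_i\xi_i^2h_i^2+\ell_f\qquad\text{for }h\in\{f,\tilde f\}.\tag{1}$$

**Lemma A.1 (Transfer).** *Let $f$ be a bet for which (1) always holds, with price $\ell$. With probability at least $1-3e^{-\ell}$,*
$$\max\{S(f),S'(f)\}\le24V'(f)+36\ell.$$

*Proof.* Let $a_i,a_i'$ be the values of a fixed function of (features, forecast, label) on the two records of pair $i$. Given the earlier coins, the mean of $e^{a_i'-a_i}$ is $\cosh(a_i'-a_i)\le e^{a_i^2+a_i'^2}$. By Markov's inequality, except with probability $e^{-\ell}$,
$$\sum_i(a_i'-a_i)\le\sum_i(a_i^2+a_i'^2)+\ell.$$
The same holds with the roles exchanged. Apply this to $vf^2$ and $|\xi|f^2$, which lie in $[0,1/4]$, and to $\xi f$. Omitting the argument $f$, we get
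$$V\le2V'+2\ell,\qquad Q'\le2Q+2\ell,\qquad S'\le S+Q+Q'+\ell.$$

For a binary label, $|\xi_i|=2v_i+(1-2p_i)\xi_i$. Hence (1) for the companion gives
$$Q=2V+S(\tilde f)\le2V+Q/4+\ell,$$
and so $Q\le3V+2\ell\le6V'+8\ell$. Also $S\le Q+\ell$ by (1). Substitution proves the claim. ∎

For $\psi,\varphi\in\mathcal C$, define
$$u_{\psi,\varphi}(w,\alpha)=\psi\big(w,\alpha+\alpha(1-\alpha)\varphi(w,\alpha)\big)-\psi(w,\alpha).$$
This is the change in the test $\psi$ caused by the correction $\varphi$. Let $\mathcal U$ consist of $\mathcal C$ and all these functions. It is symmetric and bounded by 1.

**Lemma A.2 (Offset Bound).** *There are a list of bets and a number $R\le Cn\,\Omega_n(\Psi)\log^2n$ such that, with probability at least $1-1/n$,*
$$\max\{|S(u)|,|S'(u)|\}\le V'(u)/4+R\qquad\text{for all }u\in\mathcal U.\tag{2}$$

*Proof.* Let $J=\lceil\log_2n\rceil$ and $\epsilon_j=2^{-j}$. The class $\mathcal C$ lies in the closure of $\overline\Psi+[-1,1]\psi_0$, and
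$$\|u_{\psi,\varphi}-u_{\hat\psi,\hat\varphi}\|_\infty\le2\|\psi-\hat\psi\|_\infty+\tfrac14\|\varphi-\hat\varphi\|_\infty.$$
So for $j\le J$ there is an $\epsilon_j$-net $\mathcal N_j\subset\mathcal U$ with $\log|\mathcal N_j|\le CH(\epsilon_j/12)$. Take $\mathcal N_0=\{0\}$.

For $u\in\mathcal U$, let $\pi_j$ be a nearest point of $\mathcal N_j$, and put $u^{(j)}=\operatorname{sign}(\pi_j)(|\pi_j|-\epsilon_j)_+$. Pointwise, $u^{(j)}$ lies between 0 and $u$ and is within $2\epsilon_j$ of $u$. Therefore the link $d^{(j)}=u^{(j)}-u^{(j-1)}$ satisfies
$$|d^{(j)}|\le\min\{|u|,4\epsilon_j\}.$$

Set $\ell_j=\log(6nJ|\mathcal N_j||\mathcal N_{j-1}|)$. For each link $d$ at level $j$, list the bet $d/(96J)$. If $\ell_j\le n$, also list $d\sqrt{\ell_j/n}/(8\epsilon_j)$. Give both the price $\ell_j$. Then $\sum_fe^{-\ell_f}\le1/(3n)$, so Lemma A.1 holds for all listed bets with probability at least $1-1/n$.

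On this event, $S(d^{(j)})$ and $S'(d^{(j)})$ are at most each of
$$\frac{V'(u)}{4J}+CJ\ell_j,\qquad C\epsilon_j\sqrt{n\ell_j},\qquad4\epsilon_jn.$$
The first two bounds come from the two bets. The third is trivial, and it implies the second when $\ell_j>n$. Since $\omega(\epsilon_j,\ell_j)\le C\Omega_n$, their minimum is at most $V'(u)/(4J)+CJn\Omega_n$. Sum over $j$. The remainder $u-u^{(J)}$ contributes at most 2, and symmetry of $\mathcal U$ gives the absolute values. ∎

#### A.2.3 Proof of Theorem 3.1

Work on the event (2), and put $\Delta_i=F_i-p_i'$. The first-order condition for $\psi^\star$ reads
$$S(\psi)-\sum_i\Delta_i\psi_i'\le S(\psi^\star)-V'(\psi^\star)\qquad\text{for all }\psi\in\mathcal C.$$
By (2), the right side is at most $R-\frac34V'(\psi^\star)$. Taking $\psi=0$, and then using the symmetry of $\mathcal C$, gives
$$V'(\psi^\star)\le\frac{4R}3,\qquad\Big|S(\psi)-\sum_i\Delta_i\psi_i'\Big|\le R.$$

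Let $u=u_{\psi,\psi^\star}$, so that $\psi(W_i',F_i)=\psi_i'+u_i'$. Expanding,
$$\sum_i(Y_i'-F_i)\psi(W_i',F_i)=\big[S'(\psi)-S(\psi)\big]+\Big[S(\psi)-\sum_i\Delta_i\psi_i'\Big]+S'(u)-\sum_i\Delta_iu_i'.$$
We have $|u_i'|\le|\Delta_i|\le|\psi^\star(W_i',p_i')|/4$. Hence $|S'(u)|\le V'(\psi^\star)/64+R$ by (2), and $\sum_i|\Delta_iu_i'|\le V'(\psi^\star)/4$. The last three terms thus total at most $3R$ in absolute value.

Set $\Xi(\psi)=(S'(\psi)-S(\psi))/m$. Its $i$th summand changes sign with the $i$th coin, so the summands are martingale differences. This proves the first claim.

Off the event (2), the difference in the theorem is at most 3. Taking expectations gives
$$|\mathbb E[(Y-F)\psi(W,F)]|\le3R/m+3/n\qquad\text{for }\psi\in\Psi\cup\{\psi_0\}.$$
The bound on $\mathrm{Reg}$ follows from
$$(Y-F)^2-(Y-B)^2=2(Y-F)\psi_0(W,F)-(B-F)^2.\qquad∎$$

#### A.2.4 Two Lemmas on Shattering

**Lemma A.3 (Entropy).** *Let $\mathcal F$ be a symmetric convex class of $[-1,1]$-valued functions on $N$ points, and let $0<t\le1$. Let $k$ be the largest integer with $\tau_k(\mathcal F)\ge t/4$, or 0 if there is none. The log-covering number of $\mathcal F$ at radius $t$ in the supremum norm is at most $C(1+k)\log^2(2N/t)$.*

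*Proof.* This bound is known with $k$ replaced by the fat-shattering dimension at margin $t/4$ (Alon et al., 1997; Anthony and Bartlett, 1999, Theorem 12.8). On a set shattered at that margin, take half the difference of the functions that realize opposite sign patterns. This gives, for every pattern $\sigma$, a member $f$ with $\sigma_if(z_i)\ge t/4$ for all $i$. The support function of the restricted class is then at least $(t/4)\|\cdot\|_1$, so the class contains the cube of half-width $t/4$. ∎

**Lemma A.4 (Lower Bound).** *Let $(x_i,\alpha_i)$, $i\le K\le n$, be distinct, with $\alpha_i\in[1/4,3/4]$. Suppose that for each $\sigma\in\{\pm1\}^K$ some $\psi_\sigma\in\overline\Psi$ satisfies*
$$|\psi_\sigma(x_i,\alpha)-t\sigma_i|\le L|\alpha-\alpha_i|\qquad\text{for all }i,\alpha.$$
*Put $\rho=\frac1{32}\min\{\sqrt{K/n},\,t/L\}$. Every procedure has, for some $P$, either $\mathrm{Reg}>\rho^2$ or $\mathrm{LCE}_\Psi\ge t\rho/2$.*

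*Proof.* Draw $\sigma$ uniformly. Under $P_\sigma$, let $W=(x_\iota,\alpha_\iota)$ for a uniform index $\iota$, and let $Y$ be Bernoulli with mean $\alpha_\iota+\rho\sigma_\iota$. Write $\mathcal S$ for the training sample.

Each observation has Kullback–Leibler divergence at most $16\rho^2/3$ from the law with $\rho=0$. By Pinsker's inequality and the independence of the signs,
$$\frac1K\sum_i\mathbb E\big(\mathbb E[\sigma_i\mid\mathcal S]\big)^2\le\frac2K\sum_iI(\sigma_i;\mathcal S)\le\frac2KI(\sigma;\mathcal S)\le\frac{32n\rho^2}{3K}\le\frac1{64}.$$
Let $D=F-B$ and $\delta^2=\mathbb ED^2$, averaging also over $\sigma$. Cauchy–Schwarz gives $|\mathbb E\sigma_\iota D|\le\delta/8$.

Suppose that $\mathrm{Reg}\le\rho^2$ for every $\sigma$. Its average is $\delta^2-2\rho\,\mathbb E\sigma_\iota D\ge\delta^2-\rho\delta/4$, so $\delta\le2\rho$. Then
$$\mathbb E[(Y-F)\psi_\sigma(X,F)]=\mathbb E[(\rho\sigma_\iota-D)\psi_\sigma(X,F)]\ge t\Big(\rho-\frac\delta8\Big)-L(\rho\delta+\delta^2)\ge\frac{3t\rho}4-6L\rho^2\ge\frac{t\rho}2.\qquad∎$$

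#### A.2.5 Proof of Theorem 3.2

*Upper bound.* Scales $t\le1/n$ contribute at most $1/n$ to $\Omega_n$. For larger $t$, restrict the scores to a grid of spacing $t/4$, apply Lemma A.3 at radius $t/2$, and use the Lipschitz property. This gives $H(t)\le C(1+k)\log^2n$, where $k=0$ or $t\le8\tau_k$. If $k>n$, use $\omega\le t\le8\tau_n$. Hence
$$\Omega_n\le C\log^2n\,\Big(\frac1n+\max_{k\le n}\omega(\tau_k,k)\Big),$$
and Theorem 3.1 applies.

*Lower bound.* Take $k$ points carrying a cube of half-width $t<\tau_k$. At least half of their scores lie in one half of $[0,1]$. Translate those into $[1/4,3/4]$ and apply Lemma A.4 with $L=1$.

*The equivalence.* Sufficiency follows by substitution in the upper bound. For necessity, given a large $k$, choose $n=\lceil k^{(2+p)/p}/\log^{c'}k\rceil$. If $c'$ is large enough, the assumed rate gives $\mathrm{OPT}_n<ck/n$. The lower bound then forces $c\tau_k^2\le\mathrm{OPT}_n=\widetilde O(k^{-2/p})$. ∎

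#### A.2.6 Proof of Theorem 3.3

The class $\Psi/\max\{1,\Lambda\}$ is admissible and shift-invariant, so Theorem 3.2 applies with adjusted constants. Recall that the least squared RKHS norm of a function taking values $y$ at points with invertible Gram matrix $\mathbf K$ is $y^\top\mathbf K^{-1}y$.

*Upper bound.* Suppose $k\le n$ points carry a cube of half-width $t>0$. Averaging over its vertices gives $\operatorname{tr}\mathbf K^{-1}\le t^{-2}$. So at least $k/2$ eigenvalues of $\mathbf K$ are at least $kt^2/2$. Repeating each point $\lfloor n/k\rfloor$ times shows that
$$\lambda+\gamma_n(\lambda)\ge\lambda+\frac k2\log\Big(1+\frac{nt^2}{4\lambda}\Big)\ge c\min\{k,t\sqrt{kn}\}.$$
Thus $\min\{k/n,\tau_k\sqrt{k/n}\}\le C\Gamma_n/n$. Since $\tau_1=1$, we also have $1\le C\Gamma_n$.

*Lower bound.* Let $k_*$ be the largest $k$ with $\tau_k^2\ge k/n$. Then $1\le k_*\le n$ and $\mathrm{OPT}_n\ge ck_*/n$. It suffices to prove $\Gamma_n\le Ck_*\log n$. Put $r=k_*+1$ and $\eta=4r^2/n$.

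Given $n$ points, choose a subset $E$ that maximizes $\eta^{-|E|}\det\mathbf K_E$. By maximality, each feature vector outside $E$ has squared distance at most $\eta$ from the span of $E$. Each one inside $E$ has squared distance at least $\eta$ from the span of the other members.

Suppose $|E|\ge2r$, and take $E'\subset E$ of size $2r$. The diagonal entries of $\mathbf K_{E'}^{-1}$ are at most $1/\eta$. By Markov's inequality, at least half of all sign vectors satisfy $\sigma^\top\mathbf K_{E'}^{-1}\sigma\le4r/\eta=n/r$. By the Sauer–Shelah lemma, these vectors shatter $r$ coordinates. This gives $\tau_r^2\ge r/n$, a contradiction.

So $|E|<2r$. Projecting onto the span of $E$ writes $\mathbf K=\mathbf K_1+\mathbf K_2$ with both parts positive semidefinite, $\operatorname{rank}\mathbf K_1<2r$ and $\operatorname{tr}\mathbf K_2\le4r^2$. By concavity of the log-determinant,
$$\log\det(\mathbf I+\mathbf K/r)\le\log\det(\mathbf I+\mathbf K_1/r)+\operatorname{tr}\mathbf K_2/r\le2r\log(1+n)+4r.$$
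Take $\lambda=r$. ∎

#### A.2.7 Proof of Proposition 3.4

The lower bound is Theorem 3.2 with $k=1$.

Write $z=(x,\alpha)$. After rescaling by the bandwidths, the Gaussian feature map is $(e^{-z\cdot z/2}z^a/\sqrt{a!})_a$, which is entire. By Cauchy's estimates, every function in the unit ball equals $\sum_ac_az^a$ with $\sum_a2^{|a|}|c_a|\le C$. At a cost of a constant factor and an additive $C/n$, we may therefore use the admissible class
$$\{2^{-|a|}z^a:|a|\le\log_2n\}.$$
The correction step becomes a quadratic program over an $\ell_1$ ball of polylogarithmic dimension.

Every $u\in\mathcal U$ is now a polynomial in $(x,b,\alpha)$ of degree $O(\log^2n)$, bounded by 1 on $[0,1]^{d+2}$. The bets $u/96$ and their companions lie in a polynomial space of polylogarithmic dimension $N$. Let $\Phi$ be the vector of its orthonormal tensor Legendre basis, whose norm is polylogarithmic. Each bet or companion is $\theta^\top\Phi$ with $\|\theta\|\le1$.

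Define
$$y_i=\xi_i\Phi(W_i,p_i),\qquad\mathbf s_i=\sum_{j\le i}y_j,\qquad\mathbf A_i=\mathbf I+\sum_{j\le i}y_jy_j^\top.$$
Run the pilot with $G_i=\Phi^\top\mathbf A_{i-1}^{-1}\mathbf s_{i-1}$, which is a polynomial in $\alpha$. We analyze it with the second-order perceptron potential (Cesa-Bianchi et al., 2005). Let $\mu=y_i^\top\mathbf A_{i-1}^{-1}\mathbf s_{i-1}$ and $\kappa=y_i^\top\mathbf A_{i-1}^{-1}y_i$. The forecasting rule ensures $\mu\le0$. By the Sherman–Morrison formula,
$$\mathbf s_i^\top\mathbf A_i^{-1}\mathbf s_i-\mathbf s_{i-1}^\top\mathbf A_{i-1}^{-1}\mathbf s_{i-1}=\frac{2\mu+\kappa-\mu^2}{1+\kappa}\le\log(1+\kappa).$$
Summing gives $\mathbf s_m^\top\mathbf A_m^{-1}\mathbf s_m\le\log\det\mathbf A_m\le CN\log n$. Since
$$\theta^\top\mathbf s_m\le\theta^\top\mathbf A_m\theta+\tfrac14\mathbf s_m^\top\mathbf A_m^{-1}\mathbf s_m,$$
inequality (1) holds for all these bets at once, with price $\ell=CN\log n$.

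The class $\mathcal U$ has a $1/n$-net of size at most $(3n)^N$. Apply Lemma A.1 to $u/96$ for each $u$ in this net. Passing from the net to $\mathcal U$ costs $O(1)$, so (2) holds with $R=O(N\log n)$. Section A.2.3 completes the proof. The net is used only in the analysis, and each round takes polylogarithmically many operations and two root extractions. ∎

#### A.2.8 Proofs of Theorem 3.5 and Corollary 4.1

Let $\varepsilon$ be the claimed rate. For $k\le n$ with $\tau_k>0$, and real $M>0$, put
$$U_1=\Big(\frac{Mk}n\Big)^{(1+\bar s)/2},\qquad U_2=M^{1/2-s}\,\tau_k\sqrt{\frac kn}.$$
For $s\ge1/2$, $U_1$ increases with $M$ and $U_2$ does not. They meet at
$$M_*=\big(\tau_k^2(n/k)^{\bar s}\big)^{1/(2s+\bar s)}\le(n/k)^{1/3},$$
where both equal $(k\tau_k^{1/s}/n)^{a(s)}$. Consequently, in case (i),
$$\min\{U_1,U_2\}\le\varepsilon\qquad\text{for all }M\ge1,\ k\le n.\tag{3}$$

*Lower bound.* Take integers $M,k$ with $M^3k\le n$, and points $x_1,\dots,x_k$ carrying a cube of half-width $\tau_k/2$. Let $\alpha_j=\frac14+\frac j{2M}$ for $1\le j\le M$. Fix a smooth $\chi$ supported in $(-1/4,1/4)$ with $\chi(0)=1$. Given signs $\sigma_{ij}$, choose $g_j\in\overline{\mathcal I}$ with $g_j(x_i)=\sigma_{ij}\tau_k/2$, and set
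$$\psi_\sigma(x,\alpha)=c_sM^{-s}\sum_j\chi\big(M(\alpha-\alpha_j)\big)g_j(x).$$
The bumps have disjoint supports, so $\psi_\sigma\in\Psi_s(\mathcal I)$ when $c_s$ is small.

Lemma A.4 applies with $K=Mk$, $t=c_sM^{-s}\tau_k/2$ and $L=CMt$. Since $M^3k\le n$, we have $\rho\asymp\sqrt{Mk/n}$. Therefore
$$\mathrm{OPT}_n^s(\mathcal I)\ge c\min\{U_1,U_2\}.$$
For (i), take $M=\lfloor M_*\rfloor$ if $M_*\ge1$. Otherwise take $M=1$, where the minimum is $\tau_k\sqrt{k/n}$. For (ii), take $k=1$ and $M=\lfloor n^{1/3}\rfloor$, and recall that $\tau_1=1$.

*Upper bound: an admissible class.* Put $\eta=\varepsilon^{2/(1+\bar s)}$, which is at least $1/n$.

- If $s\ge1$, let $L=1$, $\Psi'=\Psi_s(\mathcal I)$ and $j_1=\lceil\log_2(2n)\rceil$.
- If $s<1$, let $M_0=2^{j_1}$ be the least power of two that is at least $\eta^{-1/2}$, and let $L=M_0^{1-s}$. Let $\psi^\circ$ interpolate $\psi$ linearly between the multiples of $1/M_0$, and put $\Psi'=\{\psi^\circ/L:\psi\in\Psi_s(\mathcal I)\}$.

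In both cases $\Psi'$ is admissible, symmetric and convex, and $L\eta\asymp\varepsilon$.

*Upper bound: entropy.* On each dyadic interval of length $2^{-j}$, let $\Pi_j\psi$ be the Taylor polynomial of degree $\nu$ at the left endpoint. Put $\Pi_{-1}\psi=0$. On $T$, the remainder $(\psi-\Pi_j\psi)(\cdot,\alpha)$ lies in the closure of $2^{-js}\overline{\mathcal I}$. So on each interval, $\Pi_j\psi-\Pi_{j-1}\psi$ is a polynomial with values in the closure of $C2^{-js}\overline{\mathcal I}$. By Lagrange interpolation, it suffices to approximate its values at $\nu+1$ equally spaced nodes, at a constant-factor loss in accuracy.

Fix $t\ge1/n$. Only the levels $j\le j_1$ are needed to cover $\Psi'$ at radius $t$. For $s\ge1$, the final remainder is at most $t/2$. For $s<1$, $\Pi_{j_1}\psi$ is exact at every grid point except $\alpha=1$, whose value we include in level 0.

At level $j$ we therefore approximate $O(2^j)$ members of $\overline{\mathcal I}$, each to accuracy $t_j=c\,2^{js}Lt/\log n$. This costs nothing if $t_j\ge1$. Otherwise, by Lemma A.3, it costs entropy $C2^jk\log^2n$ for some $1\le k\le n$ with $t_j\le4\tau_k$. Summing over levels and using subadditivity of $\omega$,
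$$\Omega_n(\Psi')=\widetilde O\Big(\frac1n+\max_{1\le M\le2^{j_1},\ k\le n}\min\Big\{\frac{Mk}n,\frac{U_2}L\Big\}\Big).$$
In case (i), (3) shows that $Mk/n\le\eta$ or $U_2\le\varepsilon$. In case (ii), $M_0\asymp n^{1/3}$, so $U_2=\widetilde O(M_0^{1/2-s}n^{-1/2})=\widetilde O(\varepsilon)$. In both cases $\Omega_n(\Psi')=\widetilde O(\eta)$. For $s\ge1$, Theorem 3.1 finishes the proof.

*Upper bound: rounding.* For $s<1$, round the score $F$ of Theorem 3.1 at random to an adjacent grid point $\widehat F$, preserving its conditional mean. Then
$$\mathbb E[(Y-\widehat F)\psi(X,\widehat F)]=\mathbb E[(Y-F)\psi^\circ(X,F)]-\mathbb E\big[(\widehat F-F)\big(\psi^\circ(X,\widehat F)-\psi^\circ(X,F)\big)\big].$$
The first term is $\widetilde O(L\eta)$ and the second is at most $LM_0^{-2}$ in absolute value, so both are $\widetilde O(\varepsilon)$. Rounding raises the Brier score by at most $M_0^{-2}\le\eta$. This proves Theorem 3.5.

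*The corollary.* For $s<1/2$, use (ii). For $1/2\le s\le\beta$, the maximum in (i) is attained at $k=1$, up to logarithmic factors. For $\beta<s$, it is attained at $k\asymp n^{\bar s/(2\beta+\bar s)}$, where $M_*=\widetilde\Theta(1)$. Substitution gives the stated exponent. In every case the lower bound can use $k=1$, with each $g_j$ constant, or $M=1$. The test $\psi_\sigma$ then lies in the symmetric convex hull of the product tests. ∎
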